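# The Limits of Modality Complementarity: Tight Selection Bounds in Pairwise Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal metric learning often decides whether two samples match by adding one distance per modality. Recent theory attributes the benefit of extra modalities to their complementarity, but does not say how much complementarity such a sum permits. This paper determines the limit. Suppose a thresholded sum of $K$ distances has pairwise error at most $\varepsilon\in(0,1/4]$ on two classes. The worst-case risk of the best $s$ modalities, read by an arbitrary predictor, is exactly $1/2$ for $s<K/2$ and exactly $2\sqrt\varepsilon(1-\sqrt\varepsilon)$ for $K/2\le s<K$. For $C$ perfectly separated classes, exactly $\min\{K,\lfloor (K+\binom C2)/2\rfloor\}$ modalities must be kept in the worst case. A linear number remains necessary for scalar modalities and a diagonal metric. If the retained modalities must again be fused additively, all $K$ can be indispensable. The lower bounds realize secret-sharing schemes as Euclidean distances, and the upper bounds combine a four-point inequality with the Lovász–Kneser theorem.

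## 1 Introduction

Retrieval and verification systems compare objects through several channels, such as images, text and sound. A standard design learns a metric for each channel and adds the results (McFee & Lanckriet, 2011). Channels are costly to collect and are often missing, so it matters how many of them a system really needs.

**Table 1.** Comparison with related theoretical work.

| Reference | Pairwise metric setting | Compares modality subsets | Allows dependent modalities | Tight bound on the number to keep |
|---|:-:|:-:|:-:|:-:|
| Cover & Van Campenhout (1977) | ✗ | ✓ | ✓ | ✗ |
| Verma & Branson (2015) | ✓ | ✗ | ✓ | ✗ |
| Huang et al. (2021) | ✗ | ✓ | ✓ | ✗ |
| Cheng et al. (2022) | ✗ | ✓ | weakly | ✗ |
| Zhou et al. (2026) | ✓ | ✓ | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

Huang et al. (2021) compare modality subsets through the quality of the representations they support. Zhou et al. (2026) carry this framework over to pairwise losses and diagonal metrics. They also state a bound on the benefit of added modalities in terms of the dimensions of the two subsets (their Theorem 3.20). Neither work determines how representation quality can actually vary over the subsets. For ordinary classification, every ordering compatible with inclusion can occur (Cover & Van Campenhout, 1977). The selection guarantees of Cheng et al. (2022) assume approximate conditional independence. Chowdhury et al. (2026) give a criterion for one extra modality to help, and Verma & Branson (2015) study the sample size needed to learn a metric.

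The closest results come from cryptography. A secret can be shared so that products of secrets are sums of locally computed terms exactly when no two uninformed coalitions cover all parties. This is the condition $Q^2$ of Hirt & Maurer (2000), which generalizes the honest majority of Ben-Or et al. (1988). Cramer et al. (2000) give constructions, and Barkol et al. (2010) prove necessity even for nonlinear schemes. Those results concern exact identities over finite fields. A metric only has to fall on the correct side of a threshold and may make errors, but it must be positive semidefinite. This leaves the following question:

> *If a sum of per-modality distances solves a matching task, how many modalities must be kept to solve that task?*

The contributions are as follows:

- A sharp inequality that limits complementarity under additive fusion, and a characterization of the modality subsets that can confuse separated classes.
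- The exact worst-case selection risk for two classes, and the exact selection threshold for any number of classes.
- A linear lower bound for scalar modalities, and matching bounds under a margin condition.

## 2 Preliminaries

**Multi-modal learning.** A labelled sample $(X,Y)\sim\mathcal D$ has modalities $X=(X^{(1)},\dots,X^{(K)})$, with $X^{(k)}\in\mathbb R^{d_k}$, and one of $C\ge2$ labels. When $C=2$ the labels are $\pm1$. Primes denote an independent copy, and $X_{\mathcal M}$ denotes the modalities in $\mathcal M\subseteq[K]$. A pair rule $f$ outputs $1$ for "same class" and $0$ otherwise. Its risk is
$$r(f)=\mathbb P\big(f(X,X')\ne\mathbf 1[Y=Y']\big).$$
Let $r^*(\mathcal M)$ be the least risk of a measurable rule that reads only $X_{\mathcal M}$ and $X'_{\mathcal M}$. For this loss and unrestricted task mappings, $r^*(\mathcal M)-r^*([K])$ is the representation quality $\eta$ of Zhou et al. (2026, Definition 3.9), evaluated at the mask that keeps $\mathcal M$.

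**Metric learning.** A *metric rule* is $\mathbf 1[d_A(x,x')\le\tau]$, where
$$d_A(x,x')=\sum_{k=1}^K (x^{(k)}-x'^{(k)})^\top A_k\,(x^{(k)}-x'^{(k)}),\qquad A_k\succeq0 .$$
Diagonal metrics are a special case. An *additive rule on $\mathcal M$* has the form
$$\mathbf 1\Big[\sum_{k\in\mathcal M}F_k(x^{(k)},x'^{(k)})\le\tau\Big]$$
for arbitrary measurable real functions $F_k$. This covers metric rules applied after separate nonlinear encoders.

## 3 Main Results

This section first describes the structure forced by additive fusion and then derives the selection bounds. All proofs are in the appendix.

### 3.1 Key Definitions and Assumptions

**Definition 3.1.** A distribution is *$\varepsilon$-separable* if some metric rule has risk at most $\varepsilon$. The worst-case selection risk is
$$W_{K,C}(s,\varepsilon)=\sup_{\mathcal D}\ \min_{|\mathcal M|\le s}r^*(\mathcal M),$$
where the supremum runs over all dimensions $d_k$ and all $\varepsilon$-separable distributions.

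**Remark 3.2.** The subset and the predictor may depend on $\mathcal D$. Lower bounds on $W$ therefore apply to every selection method, architecture and sample size.

**Definition 3.3.** Let $L=\binom C2$. For each of the $L$ class pairs $e=\{a,b\}$, the *overlap* on $\mathcal M$ is
$$\omega_e(\mathcal M)=\mathbb E\min\{\mathbb P(Y=a\mid X_{\mathcal M}),\ \mathbb P(Y=b\mid X_{\mathcal M})\}.$$
For $C=2$ this is the Bayes classification error, written $\omega(\mathcal M)$.

**Lemma 3.4.** For every $\mathcal M$,
$$2\max_e\omega_e(\mathcal M)^2\le r^*(\mathcal M)\le2\sum_e\omega_e(\mathcal M).$$
If $C=2$, then $r^*(\mathcal M)=2\omega(\mathcal M)(1-\omega(\mathcal M))$.

### 3.2 Foundational Findings for Additive Fusion

**Theorem 3.5.** For every distribution, every class pair $e$ and every additive rule $f$ on $\mathcal M\cup\mathcal N$,
$$\omega_e(\mathcal M)\,\omega_e(\mathcal N)\le r(f).$$

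> **Insight 1:** If two groups of modalities both confuse the same two classes, no sum of their distances can resolve the confusion.

For perfect separation, this is the only obstruction.

**Theorem 3.6.** For each class pair $e$, let $\mathcal U_e$ be a nonempty family of subsets of $[K]$ that is closed under taking subsets. The following are equivalent:

1. Some $0$-separable distribution has $\{\mathcal M:\omega_e(\mathcal M)>0\}=\mathcal U_e$ for all $e$.
2. For every $e$ and all $\mathcal M,\mathcal N\in\mathcal U_e$, we have $\mathcal M\cup\mathcal N\ne[K]$.

> **Insight 2:** Each class pair obeys the condition $Q^2$, and different class pairs place no constraints on one another.

### 3.3 Selection Bounds and the Impact of Modality

For two classes, the whole selection curve can be computed.

**Theorem 3.7.** For $0<\varepsilon\le1/4$,
$$W_{K,2}(s,\varepsilon)=\begin{cases}1/2,& 0\le s<K/2,\\ 2\sqrt\varepsilon\,(1-\sqrt\varepsilon),& K/2\le s<K,\\ \varepsilon,& s=K.\end{cases}$$

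> **Insight 3:** Below half of the modalities, every subset can be at chance level. At half, it is enough to split the modalities evenly in any way and keep the better part. On every $0$-separable two-class distribution, the other part improves $\eta$ by exactly zero. So even for a fixed distribution of this kind, modality counts alone cannot guarantee a strict gain beyond the halfway point.

More classes shift the threshold only by an additive term.

**Theorem 3.8.** Let $s^*=\min\{K,\lfloor(K+L)/2\rfloor\}$. For $0\le\varepsilon\le1$,
$$W_{K,C}(s^*,\varepsilon)\le2L\sqrt\varepsilon,\qquad W_{K,C}(s^*-1,0)\ge\frac1{8L^2}.$$
For $C=2$, the second bound improves to $3/8$.

The upper bounds in Theorems 3.7 and 3.8 also hold when separability is witnessed by any additive rule. They let the new predictor read its modalities jointly, and this freedom is necessary.

**Theorem 3.9.** For every $K\ge3$, there is a $0$-separable two-class distribution on which every additive rule on a proper subset of $[K]$ has risk at least $1/17$.

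> **Insight 4:** Half of the modalities may hold all the label information while the sum of distances cannot lose a single term. Reweighting the other terms or retraining their encoders does not help.

These constructions use high-dimensional modalities. The next one uses scalars, so the metric is diagonal with one weight per modality.

**Theorem 3.10.** For every $K$ and $\delta>0$, there is a $0$-separable two-class distribution with $d_1=\dots=d_K=1$ such that, for all $\mathcal M$,
$$r^*(\mathcal M)\ge\frac12-32\Big(\frac{|\mathcal M|}K\Big)^2-\delta .$$

> **Insight 5:** Even at the finest granularity, a small risk can require about $K/8$ modalities. Granularity changes the worst-case threshold by at most a constant factor.

**Remark 3.11.** Zhou et al. (2026, Lemma 3.16) reduce a general metric to a diagonal one by a rotation. Such a rotation mixes modalities and changes the selection problem. Let $X^{(1)},\dots,X^{(K-1)}$ be independent and uniform on $[H]$, with $K\ge2$. Let $X^{(K)}=Y-\sum_{k<K}X^{(k)}$ for an independent uniform sign $Y$. The full matrix $\mathbf 1\mathbf 1^\top$ separates the classes perfectly. By Lemma A.2, every proper subset has overlap tending to $1/2$ as $H\to\infty$. Thus all $K$ modalities are needed, and Theorem 3.5 shows that every additive rule has risk at least $1/4-o(1)$.

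Finally, a margin removes the dependence on $K$. Say that two classes have *margin* $\gamma\in(0,1]$ if some $d_A$ is almost surely at most $1$ on same-class pairs and at least $1+\gamma$ on different-class pairs.

**Theorem 3.12.** Under margin $\gamma$, for every integer $t\ge1$ there is a set $\mathcal M$ with
$$|\mathcal M|\le t\lceil36/\gamma\rceil\qquad\text{and}\qquad\omega(\mathcal M)\le(3/4)^{t/2}.$$
Conversely, for every $s$ and all large $K$, some distribution with scalar modalities and margin $\gamma$ has $\omega(\mathcal M)\ge\frac14(1-\gamma/2)^s$ whenever $|\mathcal M|\le s$.

> **Insight 6:** In the worst case over $K$, reaching a small risk $\alpha$ takes $\Theta(\gamma^{-1}\log(1/\alpha))$ modalities. Any two-class example that needs a constant fraction of the modalities to reach constant risk must have margin $O(1/K)$.

## 4 Conclusion

A sum of per-modality distances supports complementarity up to a sharp limit. For two classes, half of the modalities suffice and fewer can be useless. Additional classes move the threshold by about $\binom C2/2$. These are worst-case population results, and they make no claim about the sample size needed to learn the new predictor. For scalar modalities, the exact fraction between $1/8$ and $1/2$ remains open.

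## Impact Statement

This work is theoretical. Its examples show that many channels can each reveal almost nothing about a label while their summed distances identify matching samples. This may matter when multimodal systems are audited one channel at a time.

## References

- Barkol, O., Ishai, Y., and Weinreb, E. On $d$-multiplicative secret sharing. *Journal of Cryptology*, 2010.
- Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- Cheng, R., Balasubramaniam, G., He, Y., Tsai, Y.-H. H., and Zhao, H. Greedy modality selection via approximate submodular maximization. *UAI*, 2022.
- Chowdhury, S. S., Jahan, N., Mukhopadhyay, S., Fang, S., and Ramakrishnan, V. R. The ceiling is in the channel: Auditing learner gaps and measurement frontiers in clinical prediction. arXiv:2609.01909, 2026.
- Cover, T. M. and Van Campenhout, J. M. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 1977.
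- Cramer, R., Damgård, I., and Maurer, U. General secure multi-party computation from any linear secret-sharing scheme. *EUROCRYPT*, 2000.
- Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- Gluesing-Luerssen, H., Rosenthal, J., and Smarandache, R. Strongly-MDS convolutional codes. *IEEE Transactions on Information Theory*, 2006.
- Hirt, M. and Maurer, U. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 2000.
- Huang, Y., Du, C., Xue, Z., Chen, X., Zhao, H., and Huang, L. What makes multi-modal learning better than single (provably). *NeurIPS*, 2021.
- Ito, M., Saito, A., and Nishizeki, T. Secret sharing scheme realizing general access structure. *Globecom*, 1987.
- Lovász, L. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory A*, 1978.
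- Maurer, U. Secure multi-party computation made simple. *Discrete Applied Mathematics*, 2006.
- McFee, B. and Lanckriet, G. Learning multi-modal similarity. *JMLR*, 2011.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Verma, N. and Branson, K. Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*, 2015.
- Zhou, R., Zhang, X., and Liu, L. Quantifying multimodal capabilities: Formal generalization guarantees in pairwise metric learning. arXiv:2605.01424, 2026.

## Appendix A: Proofs of the Foundational Findings

### A.1 Proof of Lemma 3.4

Write $q_c=\mathbb P(Y=c\mid X_{\mathcal M})$. Predicting the most probable label has error $\mathbb E(1-\max_cq_c)\le\sum_e\omega_e(\mathcal M)$. Comparing the predictions for the two samples gives the upper bound.

Fix $e=\{a,b\}$ and put $m=\min(q_a,q_b)$. Given both inputs, the labels agree with probability at least $q_aq'_a+q_bq'_b$. They differ with probability at least $q_aq_b'+q_bq_a'$. Both quantities are at least $2mm'$, and $\mathbb E\,mm'=\omega_e(\mathcal M)^2$. When $C=2$, these are the exact probabilities, and the smaller is $m(1-m')+m'(1-m)$. Taking expectations finishes the proof. ∎

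### A.2 Proof of Theorem 3.5

Let $e=\{a,b\}$. Define a measure $\nu_{\mathcal M}$ on pairs of inputs $(u_a,u_b)$ as follows. Choose $x_{\mathcal M}$ according to the measure $\min(q_a,q_b)\,d\mathbb P_{X_{\mathcal M}}$. For $c\in e$, complete it to $u_c$ using the conditional law of $X$ given $X_{\mathcal M}=x_{\mathcal M}$ and $Y=c$.

This measure has mass $\omega_e(\mathcal M)$, and $u_a,u_b$ agree on $\mathcal M$. The marginal of $u_c$ is dominated by $\mathbb P(X\in\cdot\,,Y=c)$. Define $\nu_{\mathcal N}$ on pairs $(v_a,v_b)$ in the same way.

Let $F=\sum_kF_k$ be the score of $f$. In each modality of $\mathcal M\cup\mathcal N$, either $u_a,u_b$ agree or $v_a,v_b$ agree. Hence, term by term,
$$F(u_a,v_a)+F(u_b,v_b)=F(u_a,v_b)+F(u_b,v_a).$$
If $f$ were correct on all four pairs, the left side would be at most $2\tau$ and the right side would exceed $2\tau$. So $f$ errs on at least one of them. Integrating against $\nu_{\mathcal M}\otimes\nu_{\mathcal N}$ gives
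$$\omega_e(\mathcal M)\omega_e(\mathcal N)\le\sum_{c,c'\in e}\mathbb P(f\text{ errs},\,Y=c,\,Y'=c')\le r(f).\qquad∎$$

### A.3 Three tools

The constructions use an auxiliary finite random variable $Z$, called the *address*.

**Lemma A.1.** Let $e=\{a,b\}$ and let $\mathcal Z$ be a set of addresses. Suppose that, given $Z=z\in\mathcal Z$, the labels $a,b$ each have probability $1/2$, and their conditional laws of $X_{\mathcal M}$ are within total variation $\delta$. Then
$$\omega_e(\mathcal M)\ge\tfrac12(1-\delta)\,\mathbb P(Z\in\mathcal Z).$$

*Proof.* The minimum is concave, so conditioning also on $Z$ can only decrease the expectation in Definition 3.3. Given $Z=z\in\mathcal Z$, that expectation is half of one minus the total variation distance. ∎

**Lemma A.2.** Let $\sigma\in\{\pm1\}$. Form *shares* $\xi_1,\dots,\xi_m$ of $\sigma$ by drawing the first $m-1$ independently and uniformly from $[H]$ and requiring $\sum_i\xi_i=\sigma$. If any one share is omitted, the laws of the others under $\sigma=1$ and $\sigma=-1$ are within total variation $2/H$.

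*Proof.* If $\xi_m$ is omitted, the laws coincide. If $\xi_i$ is omitted with $i<m$, replacing $(\sigma,\xi_i)=(-1,h)$ by $(1,h+2)$ changes no other share. This replacement is possible for all but at most two values of $h$. ∎

**Lemma A.3.** Let $V_1,\dots,V_K$ be finite random variables, each of which determines $Z$. Order the addresses. Suppose a real score $S_k(v,v')$ is given whenever $v,v'$ are values of $V_k$ and $v$ has the smaller address. Then there are $\Lambda>0$ and injective Euclidean encodings $X^{(k)}=w_k(V_k)$ such that $\|X\|^2=K\Lambda$ and
$$\langle X,X'\rangle=\sum_kS_k(V_k,V_k')\qquad\text{whenever }Z<Z'.$$

*Proof.* Form a symmetric matrix indexed by the values of $V_k$. Use $S_k$ for entries with different addresses, $\Lambda$ on the diagonal, and zero elsewhere. For large $\Lambda$, all $K$ matrices are positive definite. Each is then the Gram matrix of distinct vectors $w_k(v)$. ∎

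When $\|X\|$ is constant, the *sign rule* $\mathbf 1[\langle X,X'\rangle\ge0]$ is a metric rule, with $A_k=I$ and $\tau=2\|X\|^2$.

### A.4 The main construction

For each class pair $e$, let $\mathcal B_e$ be a nonempty family of nonempty, pairwise intersecting subsets of $[K]$. Let $U_e$ be their union. Call $\mathcal M$ *$e$-blind* if it is disjoint from some member of $\mathcal B_e$.

**Proposition A.4.** Fix $\delta\in(0,1)$.

(a) Some $\delta$-separable distribution has $\omega_e(\mathcal M)\ge\frac{1-\delta}{2L}$ for all $e$ and all $e$-blind $\mathcal M$.

(b) Some $0$-separable distribution has, for all $e$,
$$\omega_e(\mathcal M)\ge\frac{1-\delta}{2L}\cdot\frac{|U_e\setminus\mathcal M|}{|U_e|}$$
when $\mathcal M$ is $e$-blind, and $\omega_e(\mathcal M)=0$ otherwise.

*Proof.* We use the replicated sharing of Ito et al. (1987), multiplied as in Maurer (2006).

Draw an address $Z=(e,J)$ with $e$ uniform. In (a), $J$ is uniform on $[T]$ with $T\ge1/\delta$. In (b), $J$ is uniform on $U_e$. An independent uniform sign $\sigma$ selects $Y$ from the two classes in $e$. Draw shares $(\xi_B)_{B\in\mathcal B_e}$ of $\sigma$ with $H\ge2/\delta$, and set
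$$V_k=\big(Z,\ (\xi_B)_{B\ni k}\big).$$

For two samples with different addresses, choose a total score according to their class pairs $e,e'$:

- If $e=e'$, use $\sigma\sigma'=\sum_{B,B'}\xi_B\xi'_{B'}$. Assign each product to a modality in $B\cap B'$.
- If $e\cap e'=\{c\}$, use $\mathbf 1[Y=c]+\mathbf 1[Y'=c]-\frac32$. This is affine in $(\sigma,\sigma')$, hence in the shares. Assign each term to a modality that sees its share.
- If $e\cap e'=\emptyset$, use $-1$.

Assign constants to modality $1$. The total now has the form $\sum_kS_k(V_k,V'_k)$. It is positive if $Y=Y'$ and negative otherwise. After applying Lemma A.3, the sign rule is correct whenever $Z\ne Z'$.

(a) The risk is at most $\mathbb P(Z=Z')\le\delta$. At every address with class pair $e$, an $e$-blind set misses a share. Lemmas A.1 and A.2 give the overlap bound.

(b) For each address $(e,k)$, append to modality $k$ the coordinate
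$$\sigma\sqrt{2K\Lambda}\;\mathbf 1[Z=(e,k)].$$
The norm remains constant, and inner products between different addresses are unchanged. If $Z=Z'$, then $\sigma\sigma'\langle X,X'\rangle\ge2K\Lambda-K\Lambda>0$. The sign rule therefore has risk zero.

At an address $(e,k)$ with $k\notin\mathcal M$, all new coordinates in $\mathcal M$ vanish. Applying Lemmas A.1 and A.2 to these addresses gives the lower bound.

If $\mathcal M$ is not $e$-blind, it is nonempty and so reveals the address. When the address has class pair $e$, the set $\mathcal M$ sees every share and determines $Y$. At any other address, at most one class of $e$ is possible. Thus $\omega_e(\mathcal M)=0$. ∎

### A.5 Proof of Theorem 3.6

Theorem 3.5 with $r(f)=0$ shows that condition 1 implies condition 2.

Conversely, let $\mathcal B_e=\{[K]\setminus\mathcal M:\mathcal M\in\mathcal U_e\}$. By condition 2, these sets are nonempty and pairwise intersecting. The $e$-blind sets are exactly the members of $\mathcal U_e$, and each is a proper subset of $U_e=[K]$. Proposition A.4(b) gives condition 1. ∎

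## Appendix B: Proofs of the Selection Bounds

### B.1 Proof of Theorem 3.7

We use Lemma 3.4 and the fact that $2\omega(1-\omega)$ increases from $0$ to $1/2$ on $[0,1/2]$.

**Case $s<K/2$.** Apply Proposition A.4(a) to the family of all sets with more than $K/2$ elements. Every set of size at most $s$ is blind. Let $\delta\to0$.

**Case $K/2\le s<K$.** Split $[K]$ into two sets of size at most $s$. By Theorem 3.5, one has overlap at most $\sqrt\varepsilon$. This proves the upper bound.

For the lower bound, fix $0<\rho<\sqrt\varepsilon$ and let $Y$ be a uniform sign. Independently, call the sample *hidden* with probability $2\rho$ and *open* otherwise. Its address consists of this type and an independent uniform element of $[T]$. Each $V_k$ contains the address. For an open sample it also contains $Y$. For a hidden sample it contains the $k$th of $K$ shares of $Y$.

Use the total score $YY'$ unless both samples are hidden, in which case use $Y+Y'-1$. Each score is a sum over modalities, because an open label is known to every modality and a hidden label is the sum of its shares.

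After applying Lemma A.3, the sign rule errs only if the addresses coincide or both samples are hidden with label $-1$. Its risk is at most $1/T+\rho^2$, which is at most $\varepsilon$ for large $T$. By Lemmas A.1 and A.2, every proper subset has overlap at least $\rho(1-2/H)$. Let $H\to\infty$ and $\rho\to\sqrt\varepsilon$.

**Case $s=K$.** The upper bound holds by definition. For equality, let every modality show the same copy of a uniform label, flipped with probability $\rho\le1/2$, where $2\rho(1-\rho)=\varepsilon$. ∎

### B.2 Proof of Theorem 3.8

**Upper bound.** If $K\le L$, keep every modality. Otherwise put $j=K-s^*=\lceil(K-L)/2\rceil$. Then $1\le j\le K/2$ and $L\le K-2j+1$.

The Lovász–Kneser theorem (Lovász, 1978) states that, for $1\le j\le K/2$, any coloring of the $j$-subsets of $[K]$ with at most $K-2j+1$ colors has two disjoint sets of the same color.

Suppose that every $j$-set $B$ has a class pair $e$ with $\omega_e([K]\setminus B)>\sqrt\varepsilon$. Color $B$ by such a pair. Two disjoint sets then share a color. Their complements cover $[K]$ and their overlaps have product greater than $\varepsilon$, contradicting Theorem 3.5. Hence some set of size $s^*$ has all overlaps at most $\sqrt\varepsilon$. Lemma 3.4 gives the bound.

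**Lower bound.** If $K\le L$, let each $\mathcal B_e$ consist of one singleton, with every singleton used at least once.

If $K>L$, assign the singletons $\{1\},\dots,\{L-1\}$ to $L-1$ class pairs. Assign to the last pair all strict majorities of the remaining $K-L+1$ modalities. A set of size below $s^*$ that contains $1,\dots,L-1$ has at most $s^*-L=\lfloor(K-L)/2\rfloor$ of the remaining modalities, which is fewer than half.

In both cases, every set $\mathcal M$ of size below $s^*$ is $e$-blind for some $e$ with $|U_e\setminus\mathcal M|\ge|U_e|/2$. Proposition A.4(b) gives $\omega_e(\mathcal M)\ge(1-\delta)/(4L)$. Apply Lemma 3.4 and let $\delta\to0$. ∎

### B.3 Proof of Theorem 3.9

Let $\mathcal U$ contain all sets of size below $K/2$, together with the sets of size exactly $K/2$ that omit modality $1$. No two members cover $[K]$. Apply Proposition A.4(b) to their complements. Every member of $\mathcal U$ then has overlap at least $(1-\delta)/4$.

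Every set of size $K-1$ is a union of two members of $\mathcal U$. For odd $K$, split it evenly. For even $K\ge4$, take $K/2$ of its elements other than $1$, leaving $K/2-1$ elements.

An additive rule on a proper subset is also an additive rule on some set of size $K-1$. By Theorem 3.5, its risk is at least $(1-\delta)^2/16$, which exceeds $1/17$ for small $\delta$. ∎

### B.4 Proof of Theorem 3.10

We place the addresses along a line and damp each coordinate according to its distance from the address. Two samples then interact mainly through the coordinates between their addresses. Assume $\delta<1$, and put $T=\lfloor(K-1)/4\rfloor$, so that $4T+1\le K\le4(T+1)$.

**Step 1: a triangular matrix.** Following Gluesing-Luerssen et al. (2006), call a lower triangular matrix $G$ *superregular* if its minor on rows $i_1<\dots<i_m$ and columns $j_1<\dots<j_m$ is nonzero whenever $j_l\le i_l$ for all $l$.

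Each such minor is a nonzero polynomial in the entries, since it contains the monomial $\prod_lG_{i_lj_l}$. Superregular matrices are therefore open and dense among invertible lower triangular matrices. Inversion is a homeomorphism of that space. We can thus fix a $3T\times3T$ matrix $G$ such that both $G$ and $G^{-1}$ are superregular.

**Step 2: the distribution.** Independently draw a uniform sign $Y$, an address $Z$ uniform on $\{0,\dots,T\}$, and $\xi$ uniform on $[-H,H]^T$. Divide $[3T]$ into $T$ consecutive blocks of three. Define $\alpha,\beta\in\mathbb R^{3T}$ on block $t$ by
$$\alpha_{[t]}=(\xi_t,Y,0)\,\mathbf 1[t>Z],\qquad\beta_{[t]}=(0,Y,\xi_t)\,\mathbf 1[t\le Z].$$
Set $v=G\alpha+G^{-\top}\beta$. Choose $\Lambda\ge1$ with $\|v\|^2\le\Lambda$ always, and let $\theta=1/(2\Lambda)$. Define
$$w_i=\theta^{|i-3Z-1/2|}\,v_i,\qquad X=\Big(w,\ Y\sqrt{3\Lambda-\|w\|^2}\;\mathbf e_Z\Big),$$
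where $\mathbf e_0,\dots,\mathbf e_T$ is the standard basis of $\mathbb R^{T+1}$. Pad $X$ with zeros to obtain $K$ scalar modalities. Then $\|X\|^2=3\Lambda$.

**Step 3: separation.** If $Z=Z'$, then $YY'\langle X,X'\rangle\ge2\Lambda-\Lambda>0$.

Suppose $Z<Z'$. By triangularity, $G\alpha$ is supported on indices above $3Z$, and $G^{-\top}\beta$ on indices at most $3Z$. The same holds for the primed sample. Consequently,
$$\sum_{3Z<i\le3Z'}v_iv_i'=\langle G\alpha,G^{-\top}\beta'\rangle=\langle\alpha,\beta'\rangle=(Z'-Z)YY'.$$
Inside this interval, the two exponents of $\theta$ sum to $3(Z'-Z)$. Outside it, their sum is larger by at least one. The Cauchy–Schwarz inequality gives
$$YY'\langle X,X'\rangle\ge\theta^{3(Z'-Z)}\,(Z'-Z-\theta\Lambda)>0.$$
Hence the sign rule has risk zero.

**Step 4: few addresses are exposed.** Fix $\mathcal M$, and let $m_t$ count its elements in block $t$. Call an address $z$ *safe* if the coordinate of $\mathbf e_z$ is not in $\mathcal M$ and
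$$m_{z+1}+\dots+m_{z+l}\le l\quad(1\le l\le T-z),$$
$$m_z+\dots+m_{z-l+1}\le l\quad(1\le l\le z).$$

Take the smallest $z$ violating the first family of inequalities, with witness $l$. Charge the $l$ addresses $z,\dots,z+l-1$ to the more than $l$ elements of $\mathcal M$ in blocks $z+1,\dots,z+l$. Repeat among the addresses from $z+l$ onward. No block is used twice, so at most $|\mathcal M\cap[3T]|$ addresses violate the first family.

The second family is symmetric. Each element of $\mathcal M$ outside $[3T]$ makes at most one more address unsafe. In total, at most $2|\mathcal M|$ addresses are unsafe.

**Step 5: safe addresses hide the label.** Condition on a safe address $z$. The $l$th element of $\mathcal M\cap[3T]$ above $3z$ lies in block $z+l$ or later. Its index is therefore at least $3(z+l)-2$, the position of $\xi_{z+l}$ in $\alpha$. By superregularity of $G$, the linear map from $(\xi_t)_{t>z}$ to these observed coordinates of $v$ is surjective.

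Likewise, counting downward from $3z$, the $l$th observed index is at most $3(z-l+1)$, the position of $\xi_{z-l+1}$ in $\beta$. By superregularity of $G^{-1}$, the map from $(\xi_t)_{t\le z}$ to these coordinates is also surjective.

It follows that flipping $Y$ has the same effect on the observed part of $v$ as translating $\xi$ by a vector that depends only on $G,z,\mathcal M$. Given $Z=z$, the observation $X_{\mathcal M}$ is a function of that part of $v$. A fixed translation changes the uniform law on $[-H,H]^T$ by $O(1/H)$ in total variation. There are finitely many pairs $(z,\mathcal M)$, so one choice of $H$ makes all these distances at most $\delta$.

Put $x=8|\mathcal M|/K$. The theorem is trivial if $x>1$. Otherwise, Step 4 and Lemma A.1 give $2\omega(\mathcal M)\ge(1-\delta)(1-x)$. By Lemma 3.4 and convexity of the square,
$$r^*(\mathcal M)=\frac{1-(1-2\omega(\mathcal M))^2}2\ge\frac{1-((1-\delta)x+\delta)^2}2\ge\frac{1-x^2-\delta}2 .\qquad∎$$

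### B.5 Proof of Theorem 3.12

**Upper bound.** We combine Maurey's sampling argument (Pisier, 1981) with boosting (Freund & Schapire, 1997). Assume both classes occur, and absorb $A_k^{1/2}$ into modality $k$. By continuity, the margin inequalities hold on the supports of the two classes. These supports are compact.

Let $p_+,p_-$ be closest points of their convex hulls. Put $\Delta=p_+-p_-$ and $c=(p_++p_-)/2$. Write $p_+=\mathbb Eu$ and $p_-=\mathbb Ev$ for independent random points of the two supports. Then
$$\|\Delta\|^2=\mathbb E\|u-v\|^2-\tfrac12\mathbb E\|u-u'\|^2-\tfrac12\mathbb E\|v-v'\|^2\ge\gamma .$$
The closest-point property gives $Y\langle\Delta,X-c\rangle\ge\|\Delta\|^2/2$. Each hull has diameter at most one, so $\|X-c\|\le1+\|\Delta\|/2$.

Let $Q$ be any reweighting of $\mathcal D$. Set $\kappa_k=\mathbb E_Q\|X^{(k)}-c^{(k)}\|^2$ and $\kappa=\sum_k\kappa_k$. Sample $k$ with probability $\kappa_k/\kappa$. For $Q$-almost every $X$, the quantity
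$$\frac\kappa{\kappa_k}\langle\Delta^{(k)},X^{(k)}-c^{(k)}\rangle$$
is an unbiased estimate of $\langle\Delta,X-c\rangle$. Its second moment over $k$ and $X$ is at most $\kappa\|\Delta\|^2$. By Chebyshev's inequality, the sign of an average of $m$ independent estimates has expected error at most
$$\frac{4\kappa}{m\|\Delta\|^2}\le\frac{(1+2/\|\Delta\|)^2}m\le\frac9{\gamma m}.$$
Thus some classifier $h$ using at most $\lceil36/\gamma\rceil$ modalities has $Q$-error at most $1/4$.

Start with $g=0$. In each round, choose $h$ for $dQ\propto e^{-Yg}d\mathcal D$ and add $\frac12(\ln3)h$ to $g$. This multiplies $\mathbb Ee^{-Yg}$ by at most $\frac34\cdot3^{-1/2}+\frac14\cdot3^{1/2}=\sqrt{3/4}$. After $t$ rounds, the sign of $g$ has error at most $(3/4)^{t/2}$.

**Lower bound.** Let $\rho=\gamma/2$. Draw $a_1,\dots,a_K\in\{0,1\}^K$ with independent Bernoulli$(\rho)$ entries. Fix $s$ and let $K\to\infty$. By Hoeffding's inequality and a union bound over polynomially many events, the following hold with probability tending to one:

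- Uniformly over $u\ne v$, we have $\|a_u\|^2=(\rho+o(1))K$ and $\langle a_u,a_v\rangle=(\rho^2+o(1))K$.
- For every set of $s$ coordinates, at least $\frac12(1-\rho)^sK$ of the vectors vanish on it.

Fix such vectors and let $X=Ya_Z$, with $Y$ and $Z\in[K]$ independent and uniform. Same-class squared distances are at most $(2\rho(1-\rho)+o(1))K$. Different-class squared distances are at least $(2\rho(1+\rho)-o(1))K$. Since $(1+\rho)/(1-\rho)>1+\gamma$, a rescaled Euclidean metric has margin $\gamma$ for large $K$.

For $|\mathcal M|\le s$, apply Lemma A.1 with $\delta=0$ to the addresses whose vectors vanish on $\mathcal M$. This gives $\omega(\mathcal M)\ge\frac14(1-\gamma/2)^s$. ∎
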